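# The price of feedback in invariance-based regret minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the parameter of a $p$-dimensional linear bandit moves only within a known subspace of dimension $r$. Once its invariant component is known, $T$ stationary rounds can be played with regret $\tilde O(r\sqrt T)$. Lazzaretto, Peters and Pfister (2026) propose to learn this component from the log of an earlier bandit agent. We determine the minimax regret of this task, up to logarithmic factors, for logs made of well-explored stationary epochs. With epochs of length $T$ and the best possible order of coverage, an arbitrarily long log leaves regret $\tilde\Theta(r^{2/3}p^{1/3}\sqrt T)$. If the earlier agent used at most $B$ batches per epoch, the rate is $\tilde\Theta(\min\{rB,\,r^{2/3}p^{1/3}\}\sqrt T)$. The lower bound holds with known subspaces and standard Gaussian noise. It is matched by an instrumental-variable estimator followed by LinUCB.

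## 1 Introduction

In a linear contextual bandit, an agent repeatedly picks a feature vector in $\mathbb R^p$ and observes a noisy linear reward. Over $T$ stationary rounds the optimal regret is $\tilde\Theta(p\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). In a changing environment this cost recurs after every change, unless some information can be carried across changes.

Lazzaretto et al. (2026) carry information through an invariant subspace decomposition (Lazzaretto et al., 2025). The parameter is the sum of a constant $\beta$ and a residual part that moves in a subspace of dimension $r=p^{\mathrm{res}}$. Their algorithm, ISD-linUCB, estimates $\beta$ from $T_0$ rounds logged by a bandit agent and adapts online in the residual subspace. For known subspaces, their Theorem 2 states the regret bound

$$
\tilde O\Big(r\sqrt T+\Big(\sqrt{\tfrac{p-r}{\lambda_0}}+\tfrac1{\lambda_0}\Big)\tfrac{T}{\sqrt{T_0}}\Big), \tag{1}
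$$

where $\lambda_0$ is a lower bound on the eigenvalues of the normalized offline Gram matrix. As $T_0$ grows, (1) approaches their lower bound $\Omega(r\sqrt T)$, so the dependence on dimension appears to be settled.

A bandit agent, however, reacts to its rewards. Its later features are correlated with earlier noise, so projecting out the residual parameter creates bias. Such feedback is known to obstruct identification in panel data (Chamberlain, 2022; Lee, 2026). This does not by itself determine the regret, because a few unidentified directions are cheap to explore online. One has to know how many directions can be hidden, and at what scale. Appendix A discusses further related work.

We make two contributions.

(i) We construct a logging agent that hides a $k$-dimensional cube of invariant components while exploring every direction. It forces regret $\tilde\Omega(r^{2/3}p^{1/3}\sqrt T)$ for any length of history. Hence no algorithm attains (1) for all logs collected by bandit agents.

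(ii) We give a polynomial-time algorithm with a matching bound. Together the two results determine how the minimax regret depends on the dimensions, the coverage, the number and length of the epochs, and the number of batches.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|y\|_V^2=y^\top Vy$. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi^{\mathcal S}$. The letters $c,C$ denote positive absolute constants, and a tilde over $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

## 2 Problem setting

The decomposition is given to the learner. We therefore write $\mathbb R^p=\mathbb R^d\times\mathbb R^r$, with $d=p^{\mathrm{inv}}\ge1$ and $r=p^{\mathrm{res}}\ge1$.

**Setting 1.** There are $N$ offline epochs $n\in[N]$ of $h$ rounds each, so $T_0=Nh$. They are followed by an online epoch of $T$ rounds, labelled $n=0$. In round $t$, a context determines a finite set $\Phi_t$ of features in the unit ball. The acting agent picks $\varphi_t=(x_t,z_t)\in\Phi_t$ and, in epoch $n$, receives

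$$
R_t=x_t^\top\beta+z_t^\top\delta_n+\epsilon_t .
$$

The parameters $\gamma_n=(\beta,\delta_n)$ are unknown constants, with $\|\gamma_0\|\le1$. The offline agent, called the *logger*, follows an unknown and possibly randomized policy. The learner sees the offline features, rewards and epoch boundaries, and then plays the online epoch. Its regret is

$$
\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\max_{\varphi\in\Phi_t}(\varphi-\varphi_t)^\top\gamma_0 .
$$

We measure feedback by how often the logger can react.

**Assumption 1 (Batches).** Each offline epoch is divided into at most $B$ fixed intervals, called batches, whose boundaries the learner knows. Let $\mathcal F_t$ be generated by the rewards before round $t$ and the features up to the end of the batch containing $t$. Given $\mathcal F_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian. The same holds online, with $\mathcal F_t$ generated by the whole past, $\Phi_t$ and $\varphi_t$.

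For $B=1$ the logger ignores the rewards of the current epoch. For $B=h$ it is unrestricted, which is the noise model of Lazzaretto et al. (2026).

Put $\mu=\lambda_0h$, and call an epoch *covering* if its features satisfy $\sum_t\varphi_t\varphi_t^\top\succeq\mu I_p$. We consider two classes of instances.

- In $\mathcal P^{\mathrm{all}}$, every $\|\gamma_n\|\le1$, and almost surely every offline epoch is covering.
- In $\mathcal P^{\mathrm{avg}}$, we have $N^{-1}\sum_{n\in[N]}\|\gamma_n\|^2\le1$, and almost surely at least half of the offline epochs are covering.

Thus $\mathcal P^{\mathrm{all}}\subseteq\mathcal P^{\mathrm{avg}}$. Both coverage conditions imply the pooled condition in Assumption 2 of Lazzaretto et al. (2026), with $\lambda_0$ and $\lambda_0/2$ respectively. Some variation within epochs is needed: if an epoch repeats a single feature, then $\delta_n$ can cancel the effect of $\beta$.

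The minimax regret $\mathfrak R(\mathcal P)$ is the infimum over learners of the supremum of $\operatorname{Reg}_T$ over $\mathcal P$. Throughout we assume

$$
p^2\le T\le h,\qquad 1\le\mu\le h/(4p), \tag{2}
$$

and write $\iota=\log(1+h)\ge1$. Taking traces shows that a covering epoch has $\mu\le h/p$, so $\lambda_0=1/(4p)$ is of the best possible order. The case $h=T$ arises when each finished online epoch is added to the log.

### 2.1 Tools from stationary linear bandits

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $y_t$ be $\mathcal F_t$-measurable vectors, let $V_0\succ0$ be fixed, and put $V_t=V_0+\sum_{s\le t}y_sy_s^\top$. With probability at least $1-1/(1+h)$, for all $t$,*

$$
\Big\|\sum_{s\le t}y_s\epsilon_s\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_0}+2\iota .
$$

*If $V_0\succeq I$ and all $\|y_s\|\le1$, then also $\sum_{s\le t}\|y_s\|^2_{V_{s-1}^{-1}}\le2\log(\det V_t/\det V_0)$.*

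## 3 IV-linUCB algorithm

The offline phase returns an estimate $\hat\beta$, a subspace $\hat{\mathcal S}\subseteq\mathbb R^d$ and a radius $\omega$. They are designed so that $\beta$ lies within $\omega$ of $\hat\beta+\hat{\mathcal S}$. The online phase explores $\hat{\mathcal S}$ together with the residual subspace.

Let $\mathbf X_n\in\mathbb R^{h\times d}$, $\mathbf Z_n\in\mathbb R^{h\times r}$ and $\mathbf R_n,\boldsymbol\epsilon_n\in\mathbb R^h$ collect the rounds of epoch $n$. We form instrument matrices $W_n\in\mathbb R^{h\times d}$, whose row for round $t$ is $\mathcal F_t$-measurable, in one of two ways.

**Batch instruments.** Let $\Pi_n$ be the block-diagonal matrix that, on each batch, projects onto the column space of the corresponding block of $\mathbf Z_n$. With $\dagger$ denoting the pseudo-inverse, set

$$
W_n=(I-\Pi_n)\mathbf X_n,\qquad \hat\beta=\Big(\sum_nW_n^\top W_n\Big)^{\dagger}\sum_nW_n^\top\mathbf R_n,\qquad \omega^2=\frac{2^{10}\iota d}{N\mu}. \tag{3}
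$$

**Filtered instruments.** Fix $\alpha\in[1,h]$. Let $J_n$ be the inverse of the lower-triangular Cholesky factor of $I+\mathbf Z_n\mathbf Z_n^\top$. Set

$$
W_n=\big(I+\alpha(I-J_n)\big)^{-1}J_n\mathbf X_n,\qquad \omega^2=2^{12}\iota\Big(\frac d{N\mu}+\frac r{\alpha\mu}\Big), \tag{4}
$$

and let $\hat\beta$ solve the linear system

$$
\sum_n(W_n+\mathbf X_n/\alpha)^\top J_n^\top J_n(\mathbf R_n-\mathbf X_n\hat\beta)=0. \tag{5}
$$

Here $J_n$ forms recursive residuals, and the inverse in (4) acts as a high-pass filter. A larger $\alpha$ reduces the bias from feedback but discards more directions.

**Algorithm 1 (IV-linUCB).**

1. Compute $(W_n)$, $\hat\beta$ and $\omega$ from (3), or from (4) and (5).
2. Let $\hat{\mathcal S}$ be spanned by the eigenvectors of $Q=\sum_nW_n^\top W_n$ with eigenvalue below $N\mu/16$.
3. Put $\mathcal E=\hat{\mathcal S}\times\mathbb R^r$, $D=\dim\mathcal E$, and
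$$\bar\gamma=\Pi^{\mathcal E^\perp}(\hat\beta,0),\qquad V_0=\Pi^{\mathcal E}+\tfrac TD\Pi^{\mathcal E^\perp},\qquad \rho=2\sqrt{D\iota}+1+\omega\sqrt{T/D}.$$
4. In online round $t$, compute $V_{t-1}=V_0+\sum_{s<t}\varphi_s\varphi_s^\top$ and $\hat\gamma_t=V_{t-1}^{-1}(V_0\bar\gamma+\sum_{s<t}\varphi_sR_s)$, where the sums run over online rounds. Play a maximizer of $\varphi^\top\hat\gamma_t+\rho\|\varphi\|_{V_{t-1}^{-1}}$ over $\Phi_t$.

Steps 3 and 4 are the anisotropically regularized LinUCB of Jun et al. (2019).

## 4 Regret analysis

For $\Lambda\ge1$ define

$$
\Psi(\Lambda)=\sqrt T\,\min\left\{p,\;\; r+\min\Big\{rB,\Big(\frac{r^2T}{\Lambda\lambda_0h}\Big)^{1/3}\Big\}+\sqrt{\frac{pT}{\lambda_0T_0}}\right\}.
$$

The three summands are the costs of the new residual parameter, of feedback, and of a finite log. Only the last decreases with $N$.

### 4.1 What the log can hide

**Theorem 1.** *Consider Setting 1 under Assumption 1 and (2). For all $N,B\ge1$,*

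$$
\mathfrak R(\mathcal P^{\mathrm{avg}})\ge c\,\Psi\big(\log(16r)\big),\qquad \mathfrak R(\mathcal P^{\mathrm{all}})\ge c\,\Psi\big(\log(16rN)\big).
$$

*Both bounds hold already for deterministic contexts and independent $\mathcal N(0,1)$ noise.*

The feedback term comes from the following construction.

**Lemma 2.** *Let $g\ge1$ be an integer with $k=gr\le d$, let $\Lambda\ge1$, and let $b>0$ satisfy*

$$
\frac r{\Lambda h}\le b^2\le\frac1{128\,g^2\Lambda\mu}. \tag{6}
$$

*There are $\tau_0\le8r/h$ and, for each $\xi\in\{\pm1\}^k$, a policy that logs one epoch in $g+1$ batches and declares success or failure before the last batch. Under $\beta=(b\xi,0)\in\mathbb R^d$ and independent $\mathcal N(0,1)$ noise, these policies have two properties.*

*(i) For every residual parameter $\delta$, a successful epoch is covering. A failed epoch can be made covering by changing only its last batch.*

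*(ii) If $\delta\sim\mathcal N(0,\tau_0I_r)$, the joint law of the log and the declaration does not depend on $\xi$. Failure has probability at most $re^{-\Lambda}$.*

*Proof sketch.* In each new batch the logger switches on $r$ fresh invariant coordinates and leaves the earlier ones on. Each switch shifts a mean reward by an amount whose sign depends on $\xi$. The logger chooses the sign of the new feature with a Brownian bridge, so that this shift cancels a part of $\delta$ that the rewards have not yet revealed. The observer's posterior for the mean reward stays Gaussian and is the same for every $\xi$. Appendix C gives the full proofs of Lemma 2 and Theorem 1. ∎

The hidden cube has squared radius of order $r^2/(k\mu)$, up to logarithms. Ignoring it online costs $Tr/\sqrt{k\mu}$, and exploring it costs $k\sqrt T$. These costs balance at $k=(r^2T/\mu)^{1/3}$.

### 4.2 What the log must reveal

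The offline phase attains the same relation between dimension and radius.

**Lemma 3.** *On every instance in $\mathcal P^{\mathrm{avg}}$, the offline phase is well defined. It returns $\dim\hat{\mathcal S}\le2rB$ with batch instruments and $\dim\hat{\mathcal S}\le2\alpha r\iota$ with filtered instruments. In either case, with probability at least $1-2/(1+h)$,*

$$
\operatorname{dist}(\beta,\hat\beta+\hat{\mathcal S})\le\omega .
$$

*Proof sketch.* Batch instruments remove $\delta_n$ exactly and lose at most $r$ directions per batch. For filtered instruments, an algebraic identity shows that the squared bias caused by $\delta_n$ is divided by $\alpha$. A determinant bound shows that the filter strongly damps at most $\alpha r\iota$ directions. Appendix B contains the full proofs of this lemma and the next theorem. ∎

**Theorem 2.** *Consider Setting 1 under Assumption 1 and (2). For all $N,B\ge1$,*

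$$
\mathfrak R(\mathcal P^{\mathrm{all}})\le\mathfrak R(\mathcal P^{\mathrm{avg}})\le C\iota^2\,\Psi(1).
$$

### 4.3 Consequences

Theorems 1 and 2 give $\mathfrak R(\mathcal P^{\mathrm{avg}})=\tilde\Theta(\Psi(1))$, with logarithmic factors that do not depend on $N$. The same holds for $\mathcal P^{\mathrm{all}}$ up to a further factor $\log^{1/3}(2N)$. For $h=T$, $\lambda_0=1/(4p)$ and $N\ge p^2$, the rates are as follows.

| Batches per epoch | Minimax regret, up to logarithms |
|---|---|
| $B=1$ | $r\sqrt T$ |
| $B\le(p/r)^{1/3}$ | $rB\sqrt T$ |
| $B\ge(p/r)^{1/3}$, including unrestricted loggers | $r^{2/3}p^{1/3}\sqrt T$ |

With unrestricted loggers, the rate $r\sqrt T$ returns only when $h\gtrsim T/(r\lambda_0)$, up to logarithms. Past epochs must then be at least of order $p/r$ times as long as the present one. Having more of them does not compensate.

To compare with (1), take $r=1$, $B=h=T=N=p^2$ and $\lambda_0=1/(4p)$. Then (1) is $\tilde O(\sqrt T)$, whereas Theorem 1 gives $c(p/\log p)^{1/3}\sqrt T$ on $\mathcal P^{\mathrm{all}}$. The hard instances satisfy the uncorrelatedness condition of Lazzaretto et al. (2026), since it is imposed for each fixed action and our contexts are deterministic. Their proof of (1) applies Hoeffding's inequality to the logged products $x_tz_t^\top\delta_n$, treated as independent and centered. That step restricts the logger, and Theorem 1 shows that some restriction is unavoidable.

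## 5 Conclusions

With known subspaces and well-covered epochs, the value of a long history depends on how often the logger reacted to rewards. In the worst case, each batch adds about $r$ dimensions to the online problem. For $h=T$ and optimal coverage, this growth stops at $r^{2/3}p^{1/3}$.

The lower bound is a worst-case statement. Its logger depends on the parameters, as would a fixed policy that reads them from a context missing from the log. Theorem 2 shows that such private information is harmless when $B=1$. We do not claim that the logs of a particular algorithm, such as LinUCB, are equally hard. The online instances have exponentially many actions, as in the usual $\Omega(p\sqrt T)$ bound. We leave open the cases of few actions, unknown epoch boundaries and $h<T$.

## A Further related works

**Linear bandits with offline data.** For a stationary parameter and a fixed offline design, Chandak et al. (2026) prove matching bounds under uniform coverage, and the rate $\tilde\Theta(k\sqrt T)$ when $k$ directions are uncovered. The first and last summands of $\Psi$ are of these known types, and the middle one is new. The preprint arXiv:2612.40103 treats fixed designs with a given directional bound on the offline bias. In our problem $\beta$ is exactly the same offline and online, and the shape of the remaining uncertainty has to be derived. Kausik et al. (2024) show that an unknown latent subspace can be unidentifiable when the logger uses the latent state. Our subspaces are known, and coverage holds within epochs.

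**Panel data with feedback.** The offline model is a panel regression with common coefficients $\beta$, individual coefficients $\delta_n$ and predetermined regressors. The bias of least squares in such models goes back to Nickell (1981). Chamberlain (2022) proves failures of identification, and Lee (2026) bounds scalar features of the coefficients under a rank condition on each individual's design. Our hard design is related to the weakness of lagged instruments for persistent regressors (Blundell and Bond, 1998). We are not aware of earlier results on the trade-off between the dimension and the radius of the unidentified set, or on the resulting regret.

**Borrowed techniques.** Recursive residuals are taken from Brown et al. (1975). Filtering a regressor to obtain its own instrument is the idea of IVX estimation (see Kostakis et al., 2015). Predictable weights for adaptive data are used by Deshpande et al. (2018) and Lin et al. (2023), and batchwise regression by Zhang et al. (2020). That a bridge to a privately known Gaussian endpoint looks like Brownian motion to an outsider is familiar from insider trading models (Back, 1992).

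## B Regret analysis: proofs

### B.1 The filter

Fix an epoch and drop its index. Put

$$
H=\mathbf Z(I+\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top,\qquad K=I-J,\qquad F=I+\alpha K .
$$

Then $J^\top J=(I+\mathbf Z\mathbf Z^\top)^{-1}=I-H$. For $y\in\mathbb R^h$ let $q(y)=(I+\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top y$. Writing $q=q(y)$, we have $Hy=\mathbf Zq$ and $\mathbf Z^\top(y-\mathbf Zq)=q$. Therefore

$$
y^\top Hy=\|\mathbf Zq\|^2+\|q\|^2,\qquad \|Jy\|^2=\|y-\mathbf Zq\|^2+\|q\|^2, \tag{7}
$$

$$
y^\top J^\top J(\mathbf Z\delta+\boldsymbol\epsilon)=\langle y-\mathbf Zq,\boldsymbol\epsilon\rangle+\langle q,\delta\rangle. \tag{8}
$$

**Lemma 4.** *The matrix $F$ is invertible, and row $t$ of $W=F^{-1}J\mathbf X$ depends only on the first $t$ features of the epoch. For $v\in\mathbb R^d$, put $u=\mathbf Xv$ and $w=Wv$. Then $\|w\|\le\|u\|$, and*

$$
\langle Jw,Ju\rangle+\frac1{2\alpha}\|Ju\|^2=\Big(1+\frac1{2\alpha}\Big)\|w\|^2+\frac\alpha2\,w^\top Hw. \tag{9}
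$$

*If the epoch is covering, then $\|Ju\|^2\ge\mu\|v\|^2$ for all $v$. Moreover, $\|w\|^2\ge\mu\|v\|^2/4$ for all $v$ in a subspace of codimension at most $\alpha r\iota$.*

*Proof.* For every $y\in\mathbb R^h$, expanding $\|y-Ky\|^2=\|y\|^2-y^\top Hy$ gives

$$
2\langle y,Ky\rangle=\|Ky\|^2+y^\top Hy .
$$

It follows that

$$
\begin{aligned}
\|Fy\|^2&=\|y\|^2+\alpha\,y^\top Hy+\alpha(\alpha+1)\|Ky\|^2,\\
\langle Jy,Fy\rangle&=\|y\|^2+\tfrac{\alpha-1}2\,y^\top Hy-\tfrac{\alpha+1}2\|Ky\|^2 .
\end{aligned}
$$

By the first line, all singular values of $F$ are at least $1$. So $F$ is invertible and $\|w\|\le\|Ju\|\le\|u\|$. Now take $y=w$, so that $Fy=Ju$. Adding $1/(2\alpha)$ times the first line to the second gives (9).

The matrices $J$ and $F^{-1}$ are lower triangular, and their leading $t\times t$ blocks depend only on $z_1,\dots,z_t$. This proves the claim about row $t$.

In a covering epoch, (7) gives $\|Ju\|^2\ge\|\mathbf Xv-\mathbf Zq(u)\|^2\ge\mu\|v\|^2$. Since $F$ is triangular and $0<J_{tt}\le1$,

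$$
\log\det F\le\alpha\sum_t(1-J_{tt})\le-\alpha\log\det J=\frac\alpha2\log\det(I+\mathbf Z^\top\mathbf Z)\le\frac{\alpha r\iota}2 .
$$

No singular value of $F$ is below $1$, so at most $\alpha r\iota/(2\log2)\le\alpha r\iota$ of them exceed $2$. Thus $\|F^{-1}y\|\ge\|y\|/2$ on a subspace of codimension at most $\alpha r\iota$. Its preimage under $J\mathbf X$ is the required subspace. ∎

### B.2 The offline phase

*Proof of Lemma 3.* **Dimension.** Put $D_0=rB$ for batch instruments and $D_0=\alpha r\iota$ for filtered instruments. In every covering epoch, $\|W_nv\|^2\ge\mu\|v\|^2/4$ on a subspace of codimension at most $D_0$. For filtered instruments this is Lemma 4. For batch instruments, take $\ker(\Pi_n\mathbf X_n)$ and note that $\operatorname{rank}\Pi_n\le rB$.

By the Courant–Fischer theorem, $W_n^\top W_n\succeq\frac\mu4(I-P_n)$ for an orthogonal projection $P_n$ of rank at most $D_0$. Let $\bar P$ be the average of $P_n$ over the covering epochs. Then $Q\succeq\frac{N\mu}8(I-\bar P)$. Since $\operatorname{tr}\bar P\le D_0$, at most $2D_0$ eigenvalues of $\bar P$ exceed $1/2$. Hence $\dim\hat{\mathcal S}\le2D_0$.

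**Radius for batch instruments.** The rows of $W_n$ are $\mathcal F_t$-measurable by Assumption 1. Since $\Pi_n\mathbf Z_n=\mathbf Z_n$, we have $\sum_nW_n^\top\mathbf R_n=Q\beta+\eta$, where $\eta=\sum_nW_n^\top\boldsymbol\epsilon_n$. As $Q\preceq NhI$, Lemma 1 with $V_0=NI$ gives $\|\eta\|^2_{(Q+NI)^{-1}}\le3d\iota$.

Every eigenvalue $\lambda\ge N\mu/16$ of $Q$ satisfies $\lambda^{-2}\le\frac{16}{N\mu}\cdot\frac{17}{\lambda+N}$. Thus

$$
\|\Pi^{\hat{\mathcal S}^\perp}(\hat\beta-\beta)\|^2=\|\Pi^{\hat{\mathcal S}^\perp}Q^\dagger\eta\|^2\le\frac{816\,d\iota}{N\mu}\le\omega^2 .
$$

**Radius for filtered instruments.** For $v\in\mathbb R^d$, put $u_n=\mathbf X_nv$ and $w_n=W_nv$, and define

$$
S_1=\sum_n\|w_n\|^2,\quad S_2=\sum_nw_n^\top H_nw_n,\quad S_3=\sum_n\|J_nu_n\|^2,\quad E=S_1+\frac\alpha2S_2+\frac{S_3}{2\alpha}.
$$

Lemma 4 and $\mu\ge1$ give

$$
N\|v\|^2\le2S_3,\qquad E\le\sum_n(w_n+u_n/\alpha)^\top J_n^\top J_nu_n. \tag{10}
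$$

So the matrix of the system (5) has positive definite symmetric part, and $\hat\beta$ is well defined.

We apply Lemma 1 twice. First take the rows of the $W_n$, with $V_0=(N/\alpha)I$. Since $Q\preceq NhI$ and $\alpha\le h$, the log-determinant ratio is at most $2d\iota$. By Cauchy–Schwarz and (10), simultaneously for all $v$,

$$
\sum_n\langle w_n,\boldsymbol\epsilon_n\rangle\le\sqrt{4d\iota\,(S_1+N\|v\|^2/\alpha)}\le4\sqrt{d\iota E}. \tag{11}
$$

Next take the vectors $(x_t,0,\dots,z_t,\dots,0)\in\mathbb R^{d+Nr}$, with $z_t$ in the block of its epoch, and $V_0=\operatorname{diag}(NI_d,I_{Nr})$. By Hadamard's inequality the log-determinant ratio is at most $\Gamma=(d+Nr)\iota$, and $\Gamma\ge2\iota$. So, simultaneously for all $v$ and all $q_1,\dots,q_N\in\mathbb R^r$,

$$
\Big(\sum_n\langle\mathbf X_nv-\mathbf Z_nq_n,\boldsymbol\epsilon_n\rangle\Big)^2\le2\Gamma\Big(N\|v\|^2+\sum_n\|q_n\|^2+\sum_n\|\mathbf X_nv-\mathbf Z_nq_n\|^2\Big). \tag{12}
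$$

Both (11) and (12) hold with probability at least $1-2/(1+h)$. On this event, set $v=\hat\beta-\beta$. Since $\mathbf R_n-\mathbf X_n\hat\beta=\mathbf Z_n\delta_n+\boldsymbol\epsilon_n-u_n$, equations (5) and (10) give

$$
E\le\sum_n(w_n+u_n/\alpha)^\top J_n^\top J_n(\mathbf Z_n\delta_n+\boldsymbol\epsilon_n).
$$

Expand the right side by (8), and note that $\sum_n\|\delta_n\|^2\le N\le\Gamma$. There are three contributions.

- The sum $\sum_n\langle w_n,\boldsymbol\epsilon_n\rangle$ is bounded by (11).
- With $q_n=q(w_n)$, the sum $\sum_n\big(\langle q_n,\delta_n\rangle-\langle\mathbf Z_nq_n,\boldsymbol\epsilon_n\rangle\big)$ is at most $(1+\sqrt2)\sqrt{\Gamma S_2}$. This uses (7), and (12) with $v$ replaced by $0$.
- With $q_n=q(u_n)$, the sum $\alpha^{-1}\sum_n\big(\langle q_n,\delta_n\rangle+\langle u_n-\mathbf Z_nq_n,\boldsymbol\epsilon_n\rangle\big)$ is at most $\alpha^{-1}(1+\sqrt6)\sqrt{\Gamma S_3}$. This uses (7), (10) and (12).

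Since $S_2\le2E/\alpha$ and $S_3\le2\alpha E$, we obtain $\sqrt E\le4\sqrt{d\iota}+7\sqrt{2\Gamma/\alpha}$. Hence $E\le228\,\iota(d+Nr/\alpha)$. Finally,

$$
\|\Pi^{\hat{\mathcal S}^\perp}v\|^2\le\frac{16\,v^\top Qv}{N\mu}=\frac{16S_1}{N\mu}\le\frac{16E}{N\mu}\le\omega^2. \qquad\blacksquare
$$

### B.3 The online phase

*Proof of Theorem 2.* Condition on a log for which the distance bound of Lemma 3 holds. Then $\|\gamma_0-\bar\gamma\|_{V_0}\le1+\omega\sqrt{T/D}$. Hadamard's inequality, applied in an eigenbasis of $V_0$, gives

$$
\log\frac{\det V_T}{\det V_0}\le D\log(1+T)+D\le2D\iota .
$$

By Lemma 1, with probability at least $1-1/(1+h)$ we have $\|\hat\gamma_t-\gamma_0\|_{V_{t-1}}\le\rho$ for all $t\in[T]$. Optimism then bounds the regret of round $t$ by $2\rho\|\varphi_t\|_{V_{t-1}^{-1}}$. Since $V_0\succeq I$, the second part of Lemma 1 bounds the sum by $4\rho\sqrt{TD\iota}$. The failure events contribute at most $2T\cdot3/(1+h)\le6$. Thus

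$$
\operatorname{Reg}_T\le12D\iota\sqrt T+4\omega T\sqrt\iota+6. \tag{13}
$$

We substitute three choices into (13).

- Batch instruments give $C\iota\sqrt T\big(rB+\sqrt{pT/(N\mu)}\big)$.
- Filtered instruments with $\alpha=\max\{1,(T/(r\mu))^{1/3}\}\le h$ satisfy $\sqrt{rT/(\alpha\mu)}\le\alpha r$. They give $C\iota^2\sqrt T\big(\alpha r+\sqrt{pT/(N\mu)}\big)$.
- Ignoring the log, that is, taking $\hat{\mathcal S}=\mathbb R^d$ and $\omega=0$, gives $C\iota p\sqrt T$.

The learner selects the smallest bound in advance. Since $N\mu=\lambda_0T_0$, this proves the theorem. ∎

## C Lower bound

### C.1 Hiding a cube

*Proof of Lemma 2.* Index the first $k$ invariant basis vectors as $e_{ij}$, and the entries of $\xi$ as $\xi_{ij}$, for $i\in[r]$ and $j\in[g]$. Let $f_1,\dots,f_r$ be the residual basis vectors. Put

$$
\ell=\Big\lfloor\frac h{4k}\Big\rfloor,\qquad\tau_0=\frac1{g\ell},\qquad\Delta=\sqrt{\frac{\tau_0}{8g\Lambda}},\qquad\theta=\frac\Delta b .
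$$

Condition (6) implies $h\ge128g^2r\mu\ge4k$. Hence $\ell\ge h/(8k)$ and $\tau_0\le8r/h$. Since $\theta^2=1/(8g^2\ell\Lambda b^2)$, the two sides of (6) give

$$
g\theta^2\le1,\qquad\ell\theta^2\ge16\mu. \tag{14}
$$

**The features.** In batch $j=0,\dots,g$, for each $i\in[r]$, the logger plays

$$
\varphi_{ij}=\frac12\Big(f_i-\theta\sum_{l=1}^j\sigma_{il}e_{il}\Big)
$$

exactly $\ell$ times. The signs $\sigma_{il}$ are chosen below. By (14), $\|\varphi_{ij}\|\le1$. The mean reward is $\zeta_{ij}/2$, where

$$
\zeta_{ij}=\delta_i-\Delta\sum_{l=1}^j\xi_{il}\sigma_{il}
$$

and, within this proof, $\delta_i$ is the $i$th coordinate of $\delta$.

These plays take $r(g+1)\ell\le h/2$ rounds. The remaining rounds belong to the last batch. In them the logger plays each of the other $d-k$ basis vectors $\lceil\mu\rceil$ times, and otherwise plays the zero feature. To repair a failed epoch, it instead plays all $p$ basis vectors $\lceil\mu\rceil$ times. This fits because $p\lceil\mu\rceil\le2p\mu\le h/2$.

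**The signs.** Different values of $i$ are treated independently, so fix $i$ and drop it from the notation. The logger keeps a pair $(m,\tau)$, initially $(0,\tau_0)$, and a time budget, initially $\tau_0/2$. Between batches $j-1$ and $j$ it takes two steps.

1. From the $\ell$ rewards $R_1,\dots,R_\ell$ just obtained for this $i$, it computes
$$\frac1{\tau'}=\frac1\tau+\frac\ell4,\qquad \frac{m'}{\tau'}=\frac m\tau+\frac12\sum_tR_t ,$$
and replaces $(m,\tau)$ by $(m',\tau')$.
2. It draws a Brownian bridge $G$ on $[0,\tau]$ from $0$ to $\zeta_{j-1}-m$. If $|G|$ first reaches $\Delta$ at a time $s_j$ within the remaining budget, it sets $\sigma_j=\xi_jG_{s_j}/\Delta$ and subtracts $s_j$ from both $\tau$ and the budget. Otherwise it declares failure and plays the zero feature in place of the remaining $\varphi_{ij}$.

Step 1 lowers $\tau$ by at most $\tau_0^2\ell/4=\tau_0/(4g)$, and it occurs at most $g$ times. So $\tau$ always exceeds the remaining budget, and Step 2 is well defined. The epoch succeeds if no $i$ fails.

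**Coverage.** Suppose the epoch succeeds, and let $y=\sum_iw_if_i+\sum_{i,j}u_{ij}e_{ij}$. The numbers $a_{ij}=2\varphi_{ij}^\top y$ satisfy $a_{i0}=w_i$ and $|a_{ij}-a_{i,j-1}|=\theta|u_{ij}|$. Hence

$$
w_i^2+\theta^2\sum_{j=1}^gu_{ij}^2\le4\sum_{j=0}^ga_{ij}^2 .
$$

By (14), $\theta\le1$, and so

$$
\ell\sum_{i=1}^r\sum_{j=0}^g(\varphi_{ij}^\top y)^2\ge\frac{\ell\theta^2}{16}\|y\|^2\ge\mu\|y\|^2 .
$$

The other basis vectors cover the orthogonal complement. This proves (i).

**Indistinguishability.** Let $\delta\sim\mathcal N(0,\tau_0I_r)$, and again fix $i$. Call the rewards for this $i$, the pairs $(s_j,\sigma_j)$ and any declaration of failure the *transcript*. The pair $(m,\tau)$ and the budget are functions of the transcript that do not involve $\xi$. We prove two statements by induction over the steps:

- the law of the transcript does not depend on $\xi$;
- until failure, the current $\zeta$ has law $\mathcal N(m,\tau)$ given the transcript.

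Both hold initially. The rewards of a batch are $\zeta/2$ plus independent standard normal noise. Their conditional law therefore depends only on $(m,\tau)$, and Step 1 is the conjugate Gaussian update. So a batch preserves both statements.

In Step 2, the endpoint of the bridge is conditionally $\mathcal N(0,\tau)$. Given the transcript, $G$ is thus a standard Brownian motion on $[0,\tau]$. The law of its exit time from $(-\Delta,\Delta)$ does not involve $\xi$. By reflection symmetry, $\sigma_j$ is uniform given the exit time, for either value of $\xi_j$. Moreover,

$$
\zeta_j=\zeta_{j-1}-\Delta\xi_j\sigma_j=m+G_\tau-G_{s_j}.
$$

By the strong Markov property, $\zeta_j$ has law $\mathcal N(m,\tau-s_j)$ given the extended transcript. This completes the induction.

The $r$ transcripts are independent. Together they determine all features, and all rewards except those of rounds with mean zero. So the joint law of the log and the declaration does not depend on $\xi$.

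**Failure.** By the same argument, index $i$ fails with the probability that $g$ independent Brownian exit times from $(-\Delta,\Delta)$ sum to more than $\tau_0/2$. Such an exit time $s$ satisfies $\mathbb Ee^{s/(2\Delta^2)}=1/\cos1<2$. By Markov's inequality, the probability is at most

$$
2^ge^{-\tau_0/(4\Delta^2)}=2^ge^{-2g\Lambda}\le e^{-\Lambda}.
$$

A union bound over $i$ proves (ii). ∎

### C.2 From a hidden cube to regret

We use the standard hypercube argument (see Lattimore and Szepesvári, 2020, Chapter 24) in the following form.

**Lemma 5.** *Fix $k$ coordinates of $\mathbb R^p$, and let $0<b\le\frac18\sqrt{k/T}$. Let the online features be $\{\pm k^{-1/2}\}^k$ on these coordinates and zero elsewhere, with independent $\mathcal N(0,1)$ noise. For each $\xi\in\{\pm1\}^k$, take a mixture of instances in $\mathcal P$ with $\gamma_0=b\xi$ on these coordinates. Suppose the laws of the logs are within total variation $1/4$ whenever $\xi$ and $\xi'$ differ in one entry. Then $\mathfrak R(\mathcal P)\ge Tb\sqrt k/2$.*

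*Proof.* For such a pair, the online mean rewards differ by $2b/\sqrt k$. Given the log, the relative entropy between the online histories is therefore $2Tb^2/k\le1/32$. By Pinsker's inequality, the complete histories are within total variation $1/4+1/8<1/2$.

For uniform $\xi$, each coordinate of each action thus has the wrong sign with probability at least $1/4$. Each wrong sign costs $2b/\sqrt k$. Summing over the $T$ rounds and $k$ coordinates proves the claim. ∎

In all applications below, $\|\gamma_0\|^2=kb^2\le k^2/(64T)\le1/64$.

*Proof of Theorem 1.* We treat the three summands of $\Psi$ in turn.

**The residual parameter.** Let $\gamma_n=0$ offline, and let the logger play each basis vector $\lceil\mu\rceil$ times per epoch and zero otherwise. Apply Lemma 5 to the residual coordinates with $b=\frac18\sqrt{r/T}$. This gives the lower bound $r\sqrt T/16$, which proves the theorem when $32r>p$. From now on assume $32r\le p$, so that $d\ge p/2$.

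**The finite log.** Use the same logger, with all $\delta_n=0$, $\beta=b\xi\in\mathbb R^d$ and $b^2=\frac1{64}\min\{d/T,1/(N\mu)\}$. The relative entropy between neighbouring logs is at most $4N\mu b^2\le1/16$. Pinsker's inequality and Lemma 5 give the lower bound

$$
\frac{\sqrt T}{16}\min\Big\{d,\sqrt{\frac{dT}{N\mu}}\Big\}.
$$

**Feedback.** Let $\Lambda=64\log(16r)$ for $\mathcal P^{\mathrm{avg}}$ and $\Lambda=64\log(16rN)$ for $\mathcal P^{\mathrm{all}}$. Put

$$
g=\Big\lfloor\min\Big\{B-1,\ \frac dr,\ \Big(\frac T{2r\Lambda\mu}\Big)^{1/3}\Big\}\Big\rfloor,\qquad k=gr,\qquad b^2=\frac k{64T}.
$$

Suppose $g\ge1$. The left inequality of (6) holds because $T\le h$ and $\Lambda\ge64$. The right one holds because $g^3\le T/(2r\Lambda\mu)$.

Take $\beta=(b\xi,0)$ and $\delta_0=0$. Draw $\delta_1,\dots,\delta_N$ independently from $\mathcal N(0,\tau_0I_r)$, and run the policy of Lemma 2 independently in each epoch. The log then has a law $P_0$ that does not depend on $\xi$. To obtain a mixture of instances in the class, we repair some failed epochs and condition the $\delta_n$ on a norm bound.

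*For $\mathcal P^{\mathrm{avg}}$*, repair every failed epoch after the first $\lfloor N/2\rfloor$ failures. By Markov's inequality, a repair occurs with probability at most $2re^{-\Lambda}\le1/16$. Then condition on $N^{-1}\sum_n\|\delta_n\|^2\le1/2$. Since $\mathbb E\|\delta_n\|^2\le8r^2/h\le1/128$, this excludes probability at most $1/64$.

*For $\mathcal P^{\mathrm{all}}$*, repair every failed epoch. A repair occurs with probability at most $Nre^{-\Lambda}\le1/16$. Then condition on $\max_n\|\delta_n\|^2\le1/2$. We have $h/r\ge p^2/r\ge1024r$ and $h/r\ge T/r\ge2\Lambda$. It follows that

$$
\frac1{8\tau_0}\ge\frac h{64r}\ge8r+\frac\Lambda{64}.
$$

Since $\mathbb Ee^{\|\delta_n\|^2/(4\tau_0)}=2^{r/2}$, the conditioning excludes probability at most

$$
N2^{r/2}e^{-1/(8\tau_0)}\le Ne^{-\Lambda/64}\le1/16 .
$$

In both cases we obtain, for each $\xi$, a mixture of instances in the class whose log is within total variation $1/8$ of $P_0$. Lemma 5 gives the lower bound $gr\sqrt T/16$.

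Together with the first part, this gives the lower bound $\max\{1,g\}\,r\sqrt T/16$ for every $g\ge0$. By the definition of $g$,

$$
\max\{1,g\}\,r\ge\frac{(g+1)r}2\ge\frac12\min\Big\{rB,\ d,\ \Big(\frac{r^2T}{2\Lambda\mu}\Big)^{1/3}\Big\}.
$$

The minimax regret is at least the average of the three lower bounds. Since $d\ge p/2$, this proves the theorem. ∎
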